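\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\T}{{\mathsf{T}}}

\title{Gaussian Filters and Smoothers Decouple from the Magnitude Hierarchy of State-Space Deep Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what Gaussian filters and smoothers learn about the magnitude of a state-space deep Gaussian process. Zhao, Emzir, and S\"arkk\"a showed that the filter covariance of a scalar observed process and its magnitude node vanishes, provided that no prediction step increases it. We remove this hypothesis and treat the whole hierarchy behind the magnitude, at any depth and with vector-valued nodes. For uniformly stable noisy nodes and every sequence of measurements, the largest canonical correlation between this hierarchy and the rest of the state decreases monotonically to zero. If the normalized innovations grow subexponentially, then uniformity is not needed, the decay is exponential with a sharp rate, and the estimated distribution of the hierarchy converges to a product Gaussian that does not depend on the data. The correlation bounds carry over to the smoother. A counterexample shows that for unrestricted data the covariance itself can diverge.
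\end{abstract}

\section{Introduction}

A Gaussian process (GP) can describe non-stationary signals if its length scale and magnitude vary with the input \citep{paciorek}. Modeling these parameters by further GPs, layer after layer, gives a deep Gaussian process \citep[DGP,][]{dunlop}. \citet{zes} write temporal DGPs as systems of conditionally linear stochastic differential equations (SDEs). Regression with such a state-space DGP (SS-DGP) is a smoothing problem, which Gaussian filters and smoothers solve approximately in linear time \citep{ito,sarkka}.

A Gaussian filter corrects a hidden variable only through its covariance with the measurement. This is a known obstacle to estimating noise amplitudes. For example, \citet{grothe} and \citet{singer} design modified filters for volatility estimation because the linear correlation is missing, and \citet{delsole} show that state augmentation fails for stochastic parameters in data assimilation.

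The closest result to ours is Theorem~1 of \citet{zes}; see also \citet[Section~4.8]{thesis}. We know of no later strengthening. It concerns a scalar observed process $f$ and a scalar magnitude node $u_\sigma$, both with uniformly negative drift coefficients, and it states that their filter covariance $P^{f,\sigma}_k$ tends to zero. However, it assumes that the predicted covariance satisfies
\begin{equation}\label{eq:nonexp}
|\bar P^{f,\sigma}_{k}|\le |P^{f,\sigma}_{k-1}|
\end{equation}
at every step. In a deep model the left-hand side also depends on the filter mean and on the covariances with other nodes. Hence \eqref{eq:nonexp} is a data-dependent property of the filter. We shall see that it can fail, and that the conclusion can fail with it.

We therefore follow a different quantity, the largest canonical correlation between the magnitude hierarchy and the rest of the state. Two of our tools are classical. The first is the maximal correlation inequality for Gaussian vectors \citep{gebelein,lancaster}. The second is the use of the filter covariance as a Lyapunov metric, as in the stability theory of the Kalman filter \citep{jazwinski}. The main new step is a bound on the total correlation that the non-linearities can create over arbitrarily many time steps. It requires no bound on the filter moments.

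Our contributions are the following. 1) We prove, without \eqref{eq:nonexp}, that the canonical correlation decreases to zero for all data, all measurement noise levels, and any depth (Theorem~\ref{thm:all}). No stability of the observed process is assumed. 2) For subexponential innovations, we give an exponential rate and identify the limit of the estimated distribution (Theorem~\ref{thm:rate}). For scalar $f$, this yields exponential decay of $P_k^{f,\sigma}$ under conditions on the model and data alone (Corollary~\ref{cor:scalar}). 3) We extend the analysis to the smoother (Theorem~\ref{thm:smooth}). 4) We show that the rate is attained and that the growth condition cannot be dropped (Section~\ref{sec:examples}).

\section{Deep Gaussian Processes in State-space}

\subsection{Hierarchy of SDEs}

Let $f$ be the state vector of the observed GP. Let $u_\ell$ collect its length-scale node and all ancestors of that node. More generally, $u_\ell$ may be the unique strong solution of any autonomous SDE driven by a Wiener process $W_\ell$. Let $Z=(z_1,\ldots,z_n)$ collect the state vectors of the magnitude node and all its ancestors, with parents listed before children. We write $z_{<j}=(z_1,\ldots,z_{j-1})$ and consider
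\begin{equation}\label{eq:model}
\begin{split}
\diff f&=A(u_\ell)\,f\diff t+L(u_\ell,Z)\diff W_f,\\
\diff z_j&=A_j(z_{<j})\,z_j\diff t+L_j(z_{<j})\diff W_j,\qquad j=1,\ldots,n.
\end{split}
\end{equation}
The coefficients are Borel measurable and locally bounded. The Wiener processes are independent of each other and of the initial state. Put $X=(f,u_\ell)$ and $U=(X,Z)$. At times $t_k=t_0+k\Delta t$ we have the scalar measurement model
\[
y_k=HX(t_k)+r_k,\qquad r_k\sim\N(0,R_k),\quad R_k\ge0 .
\]
The equations analyzed by \citet{zes} correspond to scalar $f$, scalar $z_n=u_\sigma$, and $z_{<n}=u_v$.

Denote by $U'$ the state reached from $U$ after time $\Delta t$. Variation of constants gives
\begin{equation}\label{eq:step}
f'=T_f f+\xi_f,\qquad z_j'=T_jz_j+\xi_j .
\end{equation}
Given $(U,W_{<j})$, the noise $\xi_j$ has law $\N(0,Q_j)$. The transition matrix $T_j$ and the covariance $Q_j$ are functions of $(z_{<j},W_{<j})$. Likewise, $T_f$ is a function of $(u_\ell,W_\ell)$, and $\xi_f$ is a centered Gaussian given $(U,W_\ell,W_1,\ldots,W_n)$.

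\subsection{Gaussian Filtering and Smoothing Solution}

Like \citet{zes}, we take the predictions through the SDEs to be exact. We keep track of the full mean and covariance, whose blocks are marked by superscripts.

\begin{algorithm}[Gaussian filter and smoother]\label{alg}
Start from $m_0$ and $P_0$. For $k\ge1$, let $U\sim\N(m_{k-1},P_{k-1})$, predict $\bar m_k=\E[U']$ and $\bar P_k=\cov[U']$, and update
\begin{gather*}
S_k=H\bar P_k^{XX}H^\T+R_k,\qquad K_k=\bar P_k^{UX}H^\T/S_k,\qquad e_k=(y_k-H\bar m_k^X)/\sqrt{S_k},\\
m_k=\bar m_k+\sqrt{S_k}\,K_ke_k,\qquad P_k=\bar P_k-S_kK_kK_k^\T .
\end{gather*}
If the matrices $\bar P_k$ are invertible, also put $G_{k-1}=\cov[U,U']\,\bar P_k^{-1}$. The smoother runs backwards from $m_{N|N}=m_N$ and $P_{N|N}=P_N$ by
\[
m_{k|N}=m_k+G_k(m_{k+1|N}-\bar m_{k+1}),\qquad
P_{k|N}=P_k+G_k(P_{k+1|N}-\bar P_{k+1})G_k^\T .
\]
\end{algorithm}

The measurements are arbitrary real numbers and need not come from the model. We write $\E_k$ for the expectation over one step started from $\N(m_k,P_k)$.

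\section{Analysis of the Gaussian Approximation}

The proofs proceed in three stages. We first split a prediction into its linear and non-linear parts (Lemma~\ref{lem:pred}) and bound the effect of the latter over one step (Lemma~\ref{lem:one}) and over many steps (Corollary~\ref{cor:many}). This gives the main result, Theorem~\ref{thm:all}. We then obtain the rate in Theorem~\ref{thm:rate} by induction over the nodes. The smoother is treated last.

\subsection{Preliminaries and Assumptions}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. For a covariance matrix $P$ of $(X,Z)$, the largest canonical correlation $\rho\in[0,1]$ is the least constant such that
\[
|w^\T P^{XZ}u|\le\rho\,(w^\T P^{XX}w)^{1/2}(u^\T P^{ZZ}u)^{1/2}\quad\text{for all }w,u .
\]
Let $D$ be the residual covariance of $Z$ after linear regression on $X$, so that
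\[
u^\T Du=\min_w\var[u^\T Z-w^\T X].
\]
Then $u^\T(P^{ZZ}-D)u$ is the supremum of $(w^\T P^{XZ}u)^2$ over $w^\T P^{XX}w\le1$. Hence, if $D\succ0$,
\begin{equation}\label{eq:rhoD}
1-\rho^2=\min_{u\ne0}\frac{u^\T Du}{u^\T P^{ZZ}u}>0,
\end{equation}
and $\beta=\rho/\sqrt{1-\rho^2}$ is the least constant such that
\begin{equation}\label{eq:beta}
|w^\T P^{XZ}u|\le\beta\,(w^\T P^{XX}w)^{1/2}(u^\T Du)^{1/2}\quad\text{for all }w,u .
\end{equation}
We denote these quantities for $P_k$ by $\rho_k$, $D_k$, and $\beta_k$. The block $P_k^{XX}$ may be singular.

\begin{assumption}\label{as:def}
$\E|U'|^2<\infty$ whenever $U$ is Gaussian, $S_k>0$ for all $k$, and $D_0\succ0$.
\end{assumption}
\begin{assumption}\label{as:point}
For every $j$ and every starting state, $\|T_j\|<1$ and $Q_j\succ0$ almost surely.
\end{assumption}
\begin{assumption}\label{as:unif}
There are $q<1$ and $\delta>0$ such that, for every $j$ and every starting state, $\|T_j\|\le q$ and $Q_j\succeq\delta I$ almost surely.
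\end{assumption}
\begin{assumption}\label{as:data}
$\log(1+|e_k|)=o(k)$ as $k\to\infty$.
\end{assumption}

\emph{Assumptions~\ref{as:def} and~\ref{as:point} are in force throughout.} The other two are used only where stated, and no result needs both. Assumption~\ref{as:def} says that the filter is well defined, and its last condition holds if $P_0\succ0$. The conditions on $T_j$ may be checked after any fixed linear change of the coordinates of $z_j$. Thus Mat\'ern nodes of any order with constant parameters satisfy Assumption~\ref{as:unif}, since they are stable and controllable.

An exponential node has $A_j=-1/\ell$ and $L_j=\sigma\sqrt{2/\ell}$, where $\ell$ and $\sigma$ are obtained from its parents through a wrapping function $g$. It satisfies Assumption~\ref{as:point} for every positive continuous $g$. It satisfies Assumption~\ref{as:unif} if $\ell$ is bounded and $\sigma\ge\sigma_{\min}>0$, because then $Q_j\ge\sigma_{\min}^2(1-T_j^2)$. For instance, an SS-DGP of exponential nodes with $g(u)=u^2+c$, $c>0$, has all moments finite by induction over the layers. It therefore satisfies Assumptions~\ref{as:def} and~\ref{as:point} at every depth when $P_0\succ0$, although its drift coefficients are not uniformly negative.

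Finally, we recall the Wiener chaos expansion \citep{janson}. A square-integrable function $F$ of a Gaussian vector is an orthogonal sum $\sum_{p\ge0}F_p$, where $F_p$ is a combination of Hermite polynomials of total degree $p$ in the whitened vector. If $X$ and $V$ are jointly Gaussian with largest canonical correlation $\rho$, then Mehler's formula in canonical coordinates gives, for $F=F(X)$ and $\phi=\phi(V)$,
\begin{equation}\label{eq:mehler}
\E[F_p\phi_{p'}]=0\quad(p\neq p'),\qquad |\E[F_p\phi_p]|\le\rho^p\,\|F_p\|_2\|\phi_p\|_2 .
\end{equation}
Part (a) below is the Gebelein--Lancaster inequality. Both parts are derived in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
In this setting, let $F$ and $\phi$ be centered.
\begin{enumerate}
\item[(a)] $|\E[F\phi]|\le\rho\|F\|_2\|\phi\|_2$. If $F_1=\phi_1=0$, then $\rho$ can be replaced by $\rho^2$.
\item[(b)] If the centered scalar $\zeta$ is jointly Gaussian with $(X,V)$ and independent of $V$, then $|\E[F\phi\zeta]|\le2\rho\|F\|_2\|\phi\|_2\|\zeta\|_2$.
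\end{enumerate}
\end{lemma}

\subsection{Theoretical Results for Arbitrary Measurements}

The following lemma collects what we need from the SDEs~\eqref{eq:model}.

\begin{lemma}\label{lem:pred}
Let $U\sim\N(m_{k-1},P_{k-1})$ with $D_{k-1}\succ0$. There are matrices $B_k$ and $J_k$ such that
\begin{equation}\label{eq:dec}
\begin{split}
X'&=\bar m_k^X+B_k(X-m_{k-1}^X)+\Phi(X)+\epsilon^X,\\
Z'&=\bar m_k^Z+J_k(Z-m_{k-1}^Z)+\Psi(Z)+\epsilon^Z,
\end{split}
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] $\Phi$ and $\Psi$ contain only chaoses of order at least two. The vectors $\epsilon^X$ and $\epsilon^Z$ are orthogonal to each other and to all square-integrable functions of $U$.
\item[(b)] $J_k$ is block lower triangular with diagonal blocks $\E_{k-1}[T_j]$.
\item[(c)] If $u=(u_1,\ldots,u_j,0,\ldots,0)$, then $\var[u^\T\epsilon^Z]\ge u_j^\T\E_{k-1}[Q_j]u_j$.
\end{enumerate}
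\end{lemma}

\begin{proof}
Put $\epsilon^X=X'-\E[X'\mid U]$ and $\epsilon^Z=Z'-\E[Z'\mid U]$. The pair $(T_ff,u_\ell')$ is a function of $(X,W_\ell)$. By \eqref{eq:step}, $\E[X'\mid U,W_1,\ldots,W_n]$ is therefore a function of $X$ alone, and it equals $\E[X'\mid U]$. So $\epsilon^X$ is orthogonal to all square-integrable functions of $(U,W_1,\ldots,W_n)$, including $\epsilon^Z$. Also, $\E[Z'\mid U]$ is a function of $Z$ alone. Separating the chaoses of order zero and one in these two conditional means gives \eqref{eq:dec} and (a).

For (b), write $V=z_{<j}$, $\tau(V)=\E[T_j\mid V]$, and $\bar T=\E[T_j]$. Decompose $z_j=h(V)+\zeta$, where $h$ is affine and $\zeta$ is centered and independent of $V$. Then
\begin{equation}\label{eq:node}
\E[z_j'\mid U]=\tau(V)z_j=\bar Tz_j+(\tau(V)-\bar T)h(V)+(\tau(V)-\bar T)\zeta .
\end{equation}
The first chaos of the second term involves only $V$. The third term is orthogonal to all affine functions of $(V,\zeta)$, so it has no first chaos. This proves (b).

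For (c), note that $z'_{<j}$ is a function of $(U,W_{<j})$. Hence
\[
\var[u^\T\epsilon^Z]=\E\var[u^\T Z'\mid U]\ge\E\var[u^\T Z'\mid U,W_{<j}]=u_j^\T\E[Q_j]u_j .\qedhere
\]
\end{proof}

We measure test vectors by
\[
|w|_{X,k}^2=w^\T P_k^{XX}w,\qquad |u|_{Z,k}^2=u^\T D_ku .
\]
The next lemma bounds the covariance created by $\Phi$ and $\Psi$ in terms of the length that the test vectors lose when they are moved one step back in time.

\begin{lemma}\label{lem:one}
For every $k\ge1$ we have $D_k\succeq\cov[\epsilon^Z]\succ0$. Given $w$ and $u$, put $w^-=B_k^\T(I-K_k^XH)^\T w$ and $u^-=J_k^\T u$. Then
\[
d_X=|w|_{X,k}^2-|w^-|_{X,k-1}^2\ge0,\qquad d_Z=|u|_{Z,k}^2-|u^-|_{Z,k-1}^2\ge0,
\]
and
\begin{equation}\label{eq:one}
\bigl|w^\T P_k^{XZ}u-(w^-)^\T P_{k-1}^{XZ}u^-\bigr|\le\frac{\beta_{k-1}}{\sqrt2}\sqrt{d_Xd_Z}.
\end{equation}
\end{lemma}

\begin{proof}
By induction we may assume $D_{k-1}\succ0$. Write $\rho=\rho_{k-1}<1$. The update satisfies
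\begin{equation}\label{eq:joseph}
\begin{split}
P_k^{XZ}&=(I-K_k^XH)\bar P_k^{XZ},\\
P_k^{XX}&=(I-K_k^XH)\bar P_k^{XX}(I-K_k^XH)^\T+R_kK_k^X(K_k^X)^\T .
\end{split}
\end{equation}
It conditions $\N(\bar m_k,\bar P_k)$ on a noisy function of $X$, which leaves the conditional law of $Z$ given $X$ unchanged. Thus $D_k$ is also the residual covariance of $\bar P_k$.

Put $\hat w=(I-K_k^XH)^\T w$, $x=\|\hat w^\T\Phi\|_2$, and $z=\|u^\T\Psi\|_2$. By \eqref{eq:dec} and \eqref{eq:joseph}, we have $d_X\ge x^2$ and
\begin{equation}\label{eq:rem}
w^\T P_k^{XZ}u-(w^-)^\T P_{k-1}^{XZ}u^-=\E[(\hat w^\T\Phi)(u^\T\Psi)].
\end{equation}
By Lemma~\ref{lem:gauss}(a), the right-hand side is at most $\rho^2xz$ in absolute value.

Next, for any vector $c$, the orthogonality in Lemma~\ref{lem:pred}(a) gives
\[
\var[u^\T Z'-c^\T X']\ge\var[u^\T J_kZ-c^\T B_kX]+\|u^\T\Psi-c^\T\Phi\|_2^2+\var[u^\T\epsilon^Z].
\]
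The first term on the right is at least $|u^-|^2_{Z,k-1}$. With $b=\|c^\T\Phi\|_2$, the second is at least $z^2-2\rho^2bz+b^2\ge(1-\rho^4)z^2$. Minimizing over $c$ yields
\[
d_Z\ge(1-\rho^4)z^2+\var[u^\T\epsilon^Z].
\]
In particular $D_k\succeq\cov[\epsilon^Z]$, and the latter is positive definite by Lemma~\ref{lem:pred}(c) applied to the last non-zero block of $u$. Finally, \eqref{eq:one} follows from
\[
\frac{\rho^4}{1-\rho^4}=\beta_{k-1}^2\,\frac{\rho^2}{1+\rho^2}\le\frac{\beta_{k-1}^2}{2}.\qedhere
\]
\end{proof}

The losses $d_X$ and $d_Z$ telescope. As a result, the non-linear contribution does not grow with the number of steps.

\begin{corollary}\label{cor:many}
For $0\le i<k$, let
\[
\alpha_{i,k}=\max\{|J_{i+1}^\T\cdots J_k^\T u|_{Z,i}:|u|_{Z,k}=1\}.
\]
Then $\alpha_{i,k}\le1$ and
\begin{equation}\label{eq:many}
\beta_k^2\le\frac{1+\alpha_{i,k}^2}{2}\,\beta_i^2 .
\end{equation}
\end{corollary}

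\begin{proof}
Lemma~\ref{lem:one} gives $\alpha_{i,k}\le1$. Take $|w|_{X,k}=|u|_{Z,k}=1$ and apply $w\mapsto w^-$ and $u\mapsto u^-$ repeatedly down to time $i$. Let $x\le1$ and $z\le\alpha_{i,k}$ be the lengths of the resulting vectors at time $i$. The losses $d_X$ sum to $1-x^2$, and the losses $d_Z$ sum to $1-z^2$. Put $b=\max_{i\le l<k}\beta_l$. We sum \eqref{eq:one}, use \eqref{eq:beta} at time $i$, and apply the Cauchy--Schwarz inequality twice:
\[
|w^\T P_k^{XZ}u|\le b\,xz+\frac b{\sqrt2}\sqrt{1-x^2}\sqrt{1-z^2}\le b\Bigl(z^2+\frac{1-z^2}2\Bigr)^{1/2}.
\]
Hence $\beta_k^2\le b^2(1+\alpha_{i,k}^2)/2$. The case $i=k-1$ shows that $\beta_k$ is non-increasing. Therefore $b=\beta_i$.
\end{proof}

\begin{theorem}\label{thm:all}
Suppose that Assumptions~\ref{as:def} and~\ref{as:point} hold. For all measurements $y_1,y_2,\ldots$ and all noise variances $R_1,R_2,\ldots$, Algorithm~\ref{alg} gives $\rho_0\ge\rho_1\ge\rho_2\ge\cdots$. If Assumption~\ref{as:unif} holds, then
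\[
\lim_{k\to\infty}\rho_k=0 .
\]
If, in addition, the matrices $A_j$ are constant, then $\rho_k\le\beta_0\,(\|D_0\|/\delta)^{1/2}q^k$ for $k\ge1$.
\end{theorem}

\begin{proof}
Monotonicity follows from Corollary~\ref{cor:many}. For the limit it suffices to show that $\alpha_{i,k}\to0$ as $k\to\infty$ for each fixed $i$. Indeed, \eqref{eq:many} then gives $\lim_k\beta_k^2\le\beta_i^2/2$ for all $i$, which forces $\lim_k\beta_k=0$.

Let $D_k=\Gamma_k\Gamma_k^\T$ be the lower triangular Cholesky factorization, and put
\[
\Theta_{k,i}=\Gamma_k^{-1}J_k\cdots J_{i+1}\Gamma_i .
\]
These matrices are block lower triangular. They satisfy $\|\Theta_{k,i}\|=\alpha_{i,k}\le1$ and $\Theta_{k,i}=\Theta_{k,l}\Theta_{l,i}$ for $i<l<k$.

The minimum of $u^\T D_ku$ over $u=(u_1,\ldots,u_j,0,\ldots,0)$ with $u_j$ fixed is $|(\Gamma_k^{jj})^\T u_j|^2$. By Lemmas~\ref{lem:pred}(c) and~\ref{lem:one}, it is at least $\delta|u_j|^2$. Hence $\|(\Gamma_k^{jj})^{-1}\|\le\delta^{-1/2}$, and Lemma~\ref{lem:pred}(b) bounds the diagonal blocks by
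\begin{equation}\label{eq:diag}
\|\Theta_{k,i}^{jj}\|\le\delta^{-1/2}q^{k-i}\|\Gamma_i\| .
\end{equation}

We now prove the following claim by downward induction on $j$: for every $i$ and every vector $x$ whose first $j-1$ blocks vanish, $\Theta_{k,i}x\to0$ as $k\to\infty$. It is trivial for $j=n+1$. Suppose that it holds for $j+1$, and let $x$ be as in the claim for $j$. For $l>i$, split $\Theta_{l,i}x=x'+x''$, where $x'$ is supported on block $j$ and $x''$ on the later blocks. Then $\Theta_{k,l}x''\to0$ by the induction hypothesis, whereas $|\Theta_{k,l}x'|\le|x'|=|\Theta^{jj}_{l,i}x_j|$. Thus
\[
\limsup_{k\to\infty}|\Theta_{k,i}x|\le\|\Theta_{l,i}^{jj}\|\,|x| .
\]
Letting $l\to\infty$ and using \eqref{eq:diag} proves the claim. The case $j=1$ gives $\alpha_{i,k}\to0$.

If the $A_j$ are constant, then $\Psi=0$ and $J_k=\diag(T_1,\ldots,T_n)$. The remainder \eqref{eq:rem} vanishes, so $\beta_k\le\alpha_{0,k}\beta_0$. Moreover, $\epsilon^Z=(\xi_1,\ldots,\xi_n)$ has uncorrelated blocks, so $D_k\succeq\delta I$. Hence $\alpha_{0,k}\le(\|D_0\|/\delta)^{1/2}q^k$, and $\rho_k\le\beta_k$ completes the proof.
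\end{proof}

\begin{remark}
By Lemmas~\ref{lem:gauss}(a) and~\ref{lem:pred}(a), the largest canonical correlation of $\bar P_k$ is at most $\rho_{k-1}$. Therefore $S_kK_k^Z(K_k^Z)^\T\preceq\rho_{k-1}^2\bar P_k^{ZZ}$. The $k$-th measurement thus removes at most a fraction $\rho_{k-1}^2$ of the variance of any linear function of $Z$, and it moves its mean by at most $\rho_{k-1}|e_k|$ predictive standard deviations.
\end{remark}

\subsection{Rate of Decay and Limiting Distribution}

We first define the limit. Given $\Sigma_1,\ldots,\Sigma_{j-1}$, let $\E_*$ denote the expectation over one step started from $z_{<j}\sim\N(0,\diag(\Sigma_1,\ldots,\Sigma_{j-1}))$, and let $\Sigma_j$ solve
\begin{equation}\label{eq:Sigma}
\Sigma_j=\E_*[T_j\Sigma_jT_j^\T+Q_j].
\end{equation}
The right-hand side is a contraction in $\Sigma_j$, because $\E_*\|T_j\|^2<1$. So the solution exists, is unique, and satisfies $\Sigma_j\succeq\E_*[Q_j]\succ0$. Put
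\[
\Sigma=\diag(\Sigma_1,\ldots,\Sigma_n),\qquad q_*=\max_j\operatorname{spr}(\E_*[T_j])<1,
\]
where $\operatorname{spr}$ is the spectral radius. Both depend only on $\Delta t$ and the SDEs of $Z$.

Fix a node and write $s=z_j$, $V=z_{<j}$, $T=T_j$, and $Q=Q_j$. Let $\gamma_k$ be the least constant such that
\[
|w^\T P_k^{Xs}u|\le\gamma_k\,(w^\T P_k^{XX}w)^{1/2}\,|u|\quad\text{for all }w,u,
\]
and define $\bar\gamma_k$ in the same way from $\bar P_k$. Let $\rho_k^V$ be the largest canonical correlation of $X$ and $V$ under $P_k$, with $\rho_k^V=0$ if $j=1$. Finally, put $M_k=(|m_k^s|^2+\tr P_k^{ss})^{1/2}$. Below, $C$ denotes constants that do not depend on $k$.

\begin{lemma}\label{lem:node}
We have $\sqrt{S_k}\,|K_k^s|\le\bar\gamma_k$ and
\begin{equation}\label{eq:gamma}
\gamma_k\le\bar\gamma_k\le\|\E_{k-1}[T]^\T\|\,\gamma_{k-1}+C\rho_{k-1}^VM_{k-1}.
\end{equation}
Inequality \eqref{eq:gamma} remains true, with the induced operator norm, if $|u|$ is replaced by any other fixed norm in the definitions of $\gamma_k$ and $\bar\gamma_k$.
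\end{lemma}

\begin{proof}
The gain bound follows by taking $w=H^\T$, and $\gamma_k\le\bar\gamma_k$ follows from \eqref{eq:joseph}. Put $F=w^\T(\E[X'\mid U]-\bar m_k^X)$. This is a centered function of $X$ with $\|F\|_2^2\le w^\T\bar P_k^{XX}w$. By Lemma~\ref{lem:pred}(a) and \eqref{eq:node},
\[
w^\T\bar P_k^{Xs}u=\E[F\,u^\T\bar Ts]+\E[F\,u^\T(\tau-\bar T)h]+\E[F\,u^\T(\tau-\bar T)\zeta].
\]
In the first term $F$ can be replaced by its first chaos, so this term is bounded by $\gamma_{k-1}\|F\|_2|\bar T^\T u|$. Since $\|\tau-\bar T\|\le2$, Lemma~\ref{lem:gauss}(a) bounds the second term by $2\rho_{k-1}^V\|F\|_2\|h\|_2|u|$. Lemma~\ref{lem:gauss}(b), applied to each coordinate of $\zeta$, bounds the third by $C\rho_{k-1}^V\|F\|_2\|\zeta\|_2|u|$. We conclude by $\|h\|_2^2+\|\zeta\|_2^2=M_{k-1}^2$. In another norm the first bound is the same, and the other two change by a constant factor.
\end{proof}

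The size $M_k$ of the node feeds into its correlation through \eqref{eq:gamma}, and the correlation lets the data feed into $M_k$. We control the two together. A sequence is called \emph{exponentially small} if it is $O(\lambda^k)$ for some $\lambda<1$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:def}, \ref{as:point}, and~\ref{as:data}, Algorithm~\ref{alg} gives
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\bigl(\rho_k+\sqrt{S_k}\,|K_k^Z|\bigr)^{1/k}\le q_*<1 .
\end{equation}
Moreover, $m_k^Z$ and $P_k^{ZZ}-\Sigma$ are exponentially small.
\end{theorem}

\begin{proof}
We prove two statements by induction on $j$. The first is that $\limsup_k\bar\gamma_k^{1/k}\le q_*$ for each of the first $j$ nodes. The second is that the filter mean and covariance of $(z_1,\ldots,z_j)$ converge exponentially to $0$ and $\diag(\Sigma_1,\ldots,\Sigma_j)$.

The limit covariance is positive definite. So the two statements imply that the largest canonical correlation of $X$ and $(z_1,\ldots,z_j)$ is at most a constant times the sum of the $\gamma_k$ of these nodes. With Lemma~\ref{lem:node}, the case $j=n$ therefore proves the theorem. For the same reason, when treating node $j$ we may use $\limsup_k(\rho_k^V)^{1/k}\le q_*$. For $j=1$ the vector $V$ is empty, $T$ and $Q$ are deterministic, and no hypothesis is needed.

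\emph{Step 1: uniform bounds.} By Lemma~\ref{lem:one} and the induction hypothesis, the pairs $(m_k^V,P_k^{VV})$ and their limit lie in a compact convex set of parameters of non-degenerate Gaussians. For $c$ large enough, the density of these Gaussians with respect to $\N(0,cI)$ is uniformly bounded, and so is its gradient in the parameters. Let $\E_\circ$ denote expectation with $V\sim\N(0,cI)$. For every $\E_\circ$-integrable function $Y$ of $(V,W_{<j})$, it follows that
\begin{equation}\label{eq:dom}
\E_k|Y|\le C\,\E_\circ|Y|,\qquad\text{and}\qquad \E_k[Y]-\E_*[Y]\ \text{is exponentially small},
\end{equation}
where $C$ does not depend on $Y$. This applies to bounded functions of $T$ and, by Assumption~\ref{as:def}, to $Q$.

By \eqref{eq:dom} and Assumption~\ref{as:point}, there is $b\in(0,1)$ such that the event $\{\|T\|>b\}$ has probability at most $1/12$ under every $\E_k$. Every Gaussian vector $\chi$, centered or not, satisfies $\E|\chi|^4\le3(\E|\chi|^2)^2$. By the Cauchy--Schwarz inequality, this event carries at most half of $\E_k|\chi|^2$, whatever the dependence between $\chi$ and $T$. Hence
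\begin{equation}\label{eq:kappa}
\E_k|T\chi|^2\le\kappa^2\,\E_k|\chi|^2,\qquad\kappa^2=(1+b^2)/2<1 .
\end{equation}
Taking $\chi$ constant gives $\|\E_k[T]\|\le\kappa$.

\emph{Step 2: $M_k$ is bounded.} The update decreases $\tr P^{ss}$ and moves $m^s$ by at most $\bar\gamma_k|e_k|$. With \eqref{eq:step} and \eqref{eq:gamma}, the bounds of Step~1 give, for $k\ge2$,
\[
\bar\gamma_k\le\kappa\bar\gamma_{k-1}+C\rho_{k-1}^VM_{k-1},\qquad
M_k\le\kappa M_{k-1}+C+\bar\gamma_k|e_k| .
\]
Fix $\lambda$ with $\max(\kappa,q_*)<\lambda<1$ and put $x_k=\lambda^{-k}\bar\gamma_k$. We have $\lambda^{-k}\rho_{k-1}^V\to0$, and Assumption~\ref{as:data} gives $\lambda^k|e_k|\to0$. Thus
\[
x_k\le(\kappa/\lambda)x_{k-1}+o(1)M_{k-1},\qquad M_k\le\kappa M_{k-1}+C+o(1)x_k .
\]
It follows that $x_k+M_k\le(\kappa/\lambda+o(1))(x_{k-1}+M_{k-1})+C$. So $M_k$ is bounded and $\bar\gamma_k=O(\lambda^k)$.

\emph{Step 3: the rate.} Let $\lambda>q_*$ now be arbitrary, and choose a norm whose induced operator norm satisfies $\|\E_*[T]^\T\|<\lambda$. In this norm, \eqref{eq:gamma}, \eqref{eq:dom}, and Step~2 give $\bar\gamma_k\le\lambda\bar\gamma_{k-1}+C\lambda^k$ for large $k$. Hence $\bar\gamma_k=O(k\lambda^k)$. All norms are equivalent, so $\limsup_k\bar\gamma_k^{1/k}\le q_*$.

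\emph{Step 4: the limit.} By the gain bound in Lemma~\ref{lem:node} and Assumption~\ref{as:data}, the update changes the mean and covariance of $(V,s)$ by exponentially small amounts. Put
\[
\eta_k=|m_k^s|^2+\tr\bigl(P_k^{sV}(P_k^{VV})^{-1}P_k^{Vs}\bigr),
\]
and define $\bar\eta_k$ from the predicted moments. These moments are bounded, and their $VV$ blocks are uniformly positive definite. Hence $\eta_k-\bar\eta_k$ is exponentially small.

Under $\E_{k-1}$, write $s=h(V)+\zeta$ as in \eqref{eq:node}, so that $\|h\|_2^2=\eta_{k-1}$ and
\[
s'=Th(V)+T\zeta+\xi_j .
\]
The last two terms are orthogonal to each other and to all square-integrable functions of $(V,W_{<j})$, which include the affine functions of $V'$. Now $\bar\eta_k$ is the squared norm of the projection of $s'$ onto these affine functions. By \eqref{eq:kappa},
\[
\bar\eta_k\le\|Th\|_2^2\le\kappa^2\eta_{k-1}.
\]
Therefore $\eta_k$ is exponentially small, and so are $m_k^s$ and $P_k^{sV}$.

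The same decomposition, with $\cov[\zeta]=P_{k-1}^{ss}-\cov[h]$, gives
\[
\bar P_k^{ss}=\E_{k-1}[TP_{k-1}^{ss}T^\T+Q]+O(\eta_{k-1}).
\]
By \eqref{eq:dom} and the boundedness of $P_k^{ss}$, the difference $P_k^{ss}-\E_*[TP_{k-1}^{ss}T^\T+Q]$ is exponentially small. As \eqref{eq:Sigma} is a contraction, $P_k^{ss}-\Sigma_j$ is exponentially small. This completes the induction.
\end{proof}

When the observed process is scalar, Assumption~\ref{as:data} follows from a condition on the raw data. This gives the direct strengthening of Theorem~1 of \citet{zes}.

\begin{corollary}\label{cor:scalar}
Suppose that Assumptions~\ref{as:def} and~\ref{as:point} hold, $f$ is scalar, $HX=f$, and $A\le0$. If $|\log R_k|=o(k)$ and $\log(1+|y_k|)=o(k)$, then the conclusions of Theorem~\ref{thm:rate} hold, and
\[
\limsup_{k\to\infty}\bigl(|P_k^{Zf}|+|K_k^Z|\bigr)^{1/k}\le q_* .
\]
\end{corollary}

\begin{proof}
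Since $|T_f|\le1$, we have $|\bar m_k^f|\le|m_{k-1}^f|+(P_{k-1}^{ff})^{1/2}$. For $k\ge1$ we have $P_k^{ff}\le R_k$, and $m_k^f$ is a convex combination of $\bar m_k^f$ and $y_k$. Hence
\[
|\bar m_k^f|\le C+\sum_{i=1}^{k-1}\bigl(|y_i|+\sqrt{R_i}\bigr)\le e^{o(k)}.
\]
As $S_k\ge R_k$, Assumption~\ref{as:data} holds. The last assertion follows from \eqref{eq:rate} and $P_k^{Zf}=R_kK_k^Z$.
\end{proof}

By the Borel--Cantelli lemma, the condition on $y_k$ holds almost surely for any random data with $\sup_k\E|y_k|^p<\infty$ for some $p>0$.

\begin{remark}
Corollary~\ref{cor:scalar} does not use \eqref{eq:nonexp}, uniform negativity of the drifts, or a lower bound on the noise of $f$, all of which \citet{zes} assume. In exchange, it asks that the data and noise levels be subexponential and that the nodes of $Z$ have non-degenerate noise. We also take the driving processes to be components of the filtered state, as they are in an SS-DGP, whereas their statement leaves the dynamics of $u_\ell$ and $u_v$ unspecified. Example~\ref{ex:counter} shows that \eqref{eq:nonexp} cannot simply be deleted.
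\end{remark}

\subsection{Extension to the Smoother}

One might hope that later measurements restore the lost correlation. The next theorem rules this out. Let $\rho_{k|N}$ be the largest canonical correlation of $X$ and $Z$ under $P_{k|N}$.

\begin{theorem}\label{thm:smooth}
Suppose that Assumptions~\ref{as:def} and~\ref{as:point} hold and that the $\bar P_k$ are invertible. For all measurements and all $k\le N$,
\begin{gather*}
\rho_{k|N}\le\rho_k,\qquad(1-\rho_k^2)P_k^{ZZ}\preceq P_{k|N}^{ZZ}\preceq P_k^{ZZ},\\
\bigl|(P_k^{ZZ})^{-1/2}(m_{k|N}^Z-m_k^Z)\bigr|^2\le\rho_k^2\sum_{i=k+1}^Ne_i^2 .
\end{gather*}
\end{theorem}

\begin{proof}
The matrix $P_k-G_k\bar P_{k+1}G_k^\T$ is a Schur complement of a covariance matrix, so $P_{k|N}\succeq0$ by backward induction. Unrolling the smoother gives
\begin{equation}\label{eq:unroll}
m_{k|N}=m_k+\sum_{i=k+1}^Nc_ie_i,\qquad P_{k|N}=P_k-\sum_{i=k+1}^Nc_ic_i^\T,
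\end{equation}
where $c_i=\sqrt{S_i}\,G_k\cdots G_{i-1}K_i$. From \eqref{eq:dec} and the update we have
\[
G_{l}\bar P_{l+1}^{UX}=\cov[U,X']=P_l^{UX}B_{l+1}^\T,\qquad P_l^{UX}=\bar P_l^{UX}(I-K_l^XH)^\T .
\]
Since $K_i$ lies in the range of $\bar P_i^{UX}$, these identities show that $c_i$ lies in the range of $P_k^{UX}$.

Choose a regression matrix $\Lambda$ with $P_k^{ZX}=\Lambda P_k^{XX}$. Then $c_i^Z=\Lambda c_i^X$. Under $P_k$, the residual $Z-\Lambda X$ is uncorrelated with $X$ and has covariance $D_k$. By \eqref{eq:unroll}, the same is true under $P_{k|N}$. So the two matrices have the same residual covariance, and $D_k\preceq P_{k|N}^{ZZ}\preceq P_k^{ZZ}$. The first two assertions follow from \eqref{eq:rhoD}. They imply $\sum_ic_i^Z(c_i^Z)^\T\preceq\rho_k^2P_k^{ZZ}$, and the Cauchy--Schwarz inequality in \eqref{eq:unroll} gives the third.
\end{proof}

In particular, suppose that $e_k$ grows at most polynomially. Theorems~\ref{thm:rate} and~\ref{thm:smooth} then give a constant $C$ such that
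\[
\max_{C\log N\le k\le N}\bigl(|m_{k|N}^Z|+\|P_{k|N}^{ZZ}-\Sigma\|\bigr)\to0\quad\text{as }N\to\infty .
\]
Asymptotically, the smoothed magnitude depends on the data only at the first $O(\log N)$ time points.

\section{Examples}\label{sec:examples}

We close with three examples, all with scalar nodes, $HX=f$, $\Delta t=1$, and $P_0\succ0$. The first shows that $q_*$ cannot be lowered.

\begin{example}[The rate is attained]
Let $\diff f=\theta(s)\diff W_f$ and $\diff s=as\diff t+\diff W_1$, where $|\theta|\le1$ and $a<0$. Then $q_*=e^a$. Take $R_k=k^3$, bounded data, and $P_0^{fs}\ne0$. The filter gives
\[
P_k^{fs}=P_0^{fs}\,q_*^k\prod_{i=1}^k\frac{R_i}{\bar P_i^{ff}+R_i}.
\]
Since $\bar P_i^{ff}\le P_0^{ff}+i$, the product has a positive limit. Also, $P_k^{ss}$ is bounded. With Corollary~\ref{cor:scalar}, we obtain $|P_k^{fs}|^{1/k}\to q_*$ and $\rho_k^{1/k}\to q_*$.
\end{example}

The second example explains why Theorem~\ref{thm:all} is stated for the correlation and why Theorem~\ref{thm:rate} needs a growth condition.

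\begin{example}[The covariance can diverge]\label{ex:counter}
Let $Z=(v,s)$, $R_k=1$, and
\[
\diff f=-f\diff t+\theta(s)\diff W_f,\qquad
\diff v=-\tfrac1{50}v\diff t+\diff W_1,\qquad
\diff s=a(v)s\diff t+\diff W_2,
\]
where $\theta$ is continuous with values in $[1/2,1]$ and
\[
a(v)=-2+\cos\bigl(25\pi\log(1+v^2)\bigr).
\]
Let $m_0=0$, and let $P_0$ have unit diagonal, $P_0^{fs}=P_0^{fv}=1/2$, and $P_0^{sv}=0$. This model satisfies our Assumptions~\ref{as:def}--\ref{as:unif} and Assumptions~1--5 of \citet{zes}. We construct measurements for which $|P_k^{fs}|\to\infty$.

We have $\bar P_k^{ff}\le e^{-2}+1/2<1$. So each update multiplies $P^{fs}$ and $P^{fv}$ by a common factor in $[1/2,1]$. Each prediction multiplies $P^{fv}$ by $e^{-51/50}$, and hence $P_k^{fv}\ne0$ for all $k$. With $T=\exp\int_0^1a(v(t))\diff t$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\bar P_{k+1}^{fs}=e^{-1}\Bigl(P_k^{fs}\,\E_k[T]+P_k^{fv}\,\E_k\Bigl[s\,T\int_0^1e^{-t/50}\,\dot a(v(t))\diff t\Bigr]\Bigr),
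\end{equation}
where $\dot a$ is the derivative of $a$ and $s$ is the value at the start of the step. For $k=0$ the second expectation vanishes, so $P_1^{fs}\ne0$.

Suppose that $y_1,\ldots,y_{k-1}$ have been chosen and $P_k^{fs}\ne0$. The matrix $P_k$ does not depend on $y_k$, while $(m_k^v,m_k^s)$ moves with $y_k$ along a line of direction $(P_k^{fv},P_k^{fs})$. Choose $y_k$ so that $m_k^v=e^{l/25}$, and let the integer $l$ tend to infinity. We have $v(t)=m_k^ve^{-t/50}+\chi(t)$, where the joint Gaussian law of $\chi$ and $s-m_k^s$ does not depend on $l$. Realizing these on a common probability space, we get, almost surely,
\[
s/m_k^v\to P_k^{fs}/P_k^{fv},\qquad 25\pi\log(1+v(t)^2)=2\pi l-\pi t+o(1),
\]
uniformly in $t\in[0,1]$. Consequently,
\[
T\to e^{-2},\qquad m_k^ve^{-t/50}\,\dot a(v(t))\to50\pi\sin(\pi t).
\]
Both $\dot a(v)$ and $v\dot a(v)$ are bounded, so the last expression is dominated by $C(1+|\chi(t)|)$. Its limit integrates to $100$. Dominated convergence in \eqref{eq:stein} gives $\bar P_{k+1}^{fs}\to101e^{-3}P_k^{fs}$. As $101e^{-3}>4$, a large enough $l$ yields $|P_{k+1}^{fs}|\ge2|P_k^{fs}|$.

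Continuing in this way, the covariance $P_k^{fs}$ and the gain $K_k^s=P_k^{fs}$ diverge. Nevertheless, $\rho_k$ decreases to zero by Theorem~\ref{thm:all}.
\end{example}

The last example confirms that the loss of information is caused by the Gaussian approximation.

\begin{example}[The exact posterior keeps learning]
Let $\diff f=-f\diff t+e^{s}\diff W_f$, $\diff s=-s\diff t+\sqrt2\diff W_1$, and $R_k=1$, and draw the data from the model. By Corollary~\ref{cor:scalar}, the filter marginal of $s$ tends to $\N(0,1)$ almost surely. On the other hand, $\sup_k\E[y_k^4]<\infty$, and conditioning on the path of $s$ gives
\[
\cov[s(t_k),y_k^2]\to\int_0^\infty e^{-2t}\cdot2e^{2-t}\diff t=\tfrac23e^2 .
\]
Hence
\[
\var\bigl[\E[s(t_k)\mid y_1,\ldots,y_k]\bigr]\ge\frac{\cov[s(t_k),y_k^2]^2}{\var[y_k^2]}
\]
stays bounded away from zero for large $k$.
\end{example}

\section{Conclusion}

We have shown that Gaussian filters and smoothers decouple from the entire magnitude hierarchy of an SS-DGP. For uniformly stable noisy nodes, the largest canonical correlation decreases to zero whatever the data. For subexponential innovations it decays exponentially, and the filter returns the fixed distribution $\N(0,\Sigma)$ in the limit. Neither a correlated initialization nor additional layers prevent this.

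Our results concern exact moment predictions. Sigma-point rules need not preserve the orthogonality in \eqref{eq:mehler}, and their analysis remains open. We also make no claim about magnitude nodes inside the length-scale hierarchy, which can influence the conditional mean of $f$.

\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

Part (a) follows by summing \eqref{eq:mehler} over $p\ge1$, or over $p\ge2$, and applying the Cauchy--Schwarz inequality.

For (b), independence gives $\|\phi\zeta\|_2=\|\phi\|_2\|\zeta\|_2$, which settles the case $\rho\ge1/2$. Let $\rho<1/2$. Since $\zeta$ is independent of $V$, the chaos expansion of $\phi\zeta$ is $\sum_{p\ge2}\phi_{p-1}\zeta$. Let $\omega$ be the standard Gaussian vector obtained by whitening $X$, and regard $F_p$ as a polynomial in $\omega$. Put $c=\E[\omega\zeta]$, so that $|c|\le\|\zeta\|_2$. Gaussian integration by parts gives
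\[
\E[F_p\phi_{p-1}\zeta]=\E[(c^\T\nabla F_p)\,\phi_{p-1}].
\]
The function $c^\T\nabla F_p$ belongs to the chaos of order $p-1$, and $\E|\nabla F_p|^2=p\|F_p\|_2^2$. By \eqref{eq:mehler},
\[
|\E[F_p\phi_{p-1}\zeta]|\le\sqrt p\,\rho^{p-1}\|F_p\|_2\|\phi_{p-1}\|_2\|\zeta\|_2 .
\]
For $p\ge2$ and $\rho<1/2$ we have $\sqrt p\,\rho^{p-1}\le2\rho$. Summing over $p$ with the Cauchy--Schwarz inequality proves (b). \qed

\end{document}
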